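# Forging patterns from noise under adaptive sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary search, run on labels that are independent coin flips, produces a dataset that looks perfectly separable. We ask which other patterns an adaptive sampler can produce from pure noise. Call a distribution *forgeable* if, at each sample size, some sampler gives the labels and coordinatewise ranks of its data exactly the law of an i.i.d. sample. On the line, a distribution is forgeable if and only if its centered cumulative label path is *tree-like*. With two labels, this includes every distribution. With more labels or more dimensions, the forgeable distributions are nowhere dense. A sampler on the line that does not know the sample size can do much less: it can only imitate diluted binary searches run side by side. In every dimension, we find the optimal exponent for distinguishing a genuine pattern from adaptively sampled noise. It is the least mutual information between label and instance that survives folding the axes, and it vanishes exactly when forgery is possible.

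## 1 Introduction

We consider *adaptive sampling of pure noise*. Instances lie in $\mathbb R^d$, and labels lie in $[m]=\{1,\dots,m\}$ with $m\ge2$. Fix a distribution $p$ on $[m]$. For $i=1,2,\dots$,

- a *sampler* chooses $X_i$ using the earlier labels and private randomness,
- nature draws $Y_i\sim p$, independently of everything so far.

We require that no two instances agree in any coordinate.

After $n$ rounds, an analyst receives the *rank plot* $R_n$. This is the unordered set of labeled points, with each coordinate replaced by its rank. For $d=1$ it is the word obtained by reading the labels from left to right. The rank plot determines every rank test, the label counts in every axis-parallel box spanned by the data, and the cross-validation error of any classifier that operates on ranks.

A *target* is a law $Q$ of a pair $(X,Y)$ in which $X$ has a density. Applying the marginal distribution functions preserves both the ranks and the existence of a density. We therefore assume that each coordinate of $X$ is uniform on $[0,1]$. For a target, $p$ denotes the law of $Y$, and $\eta(x)\in\mathbb R^m$ denotes its conditional law given $X=x$.

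Let $Q_n$ be the law of the rank plot of $n$ independent draws from $Q$. Let $\mathcal N_n$ be the set of laws of $R_n$ over all samplers and all noise distributions.

**Definition 1** (Forgery). A target $Q$ is *forgeable* if $Q_n\in\mathcal N_n$ for every $n$. Its *distance from noise* at sample size $n$ is

$$D_n(Q)=\inf_{P\in\mathcal N_n}\mathrm{KL}(Q_n\,\|\,P).$$

Bhattacharjee, Dasgupta and So (2025) observed that binary search turns noise into a threshold, and they used this to defeat the $k_n$-nearest neighbor rule. Our question is how far that phenomenon extends: **which targets are forgeable, and how far from noise are the others?**

### 1.1 Patterns under non-adaptive sampling

If the instances are chosen without seeing the labels, then Vapnik–Chervonenkis theory applies. Every box holding a constant fraction of the data has label frequencies close to $p$. So only targets with $X$ independent of $Y$ can be imitated.

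Under adaptive sampling, frequencies still converge in any box fixed in advance. They need not converge in boxes defined by the quantiles of the data. This is why the question concerns ranks.

### 1.2 Main results

On the line, the answer depends on the shape of the *label path*

$$S(u)=\int_0^u(\eta(x)-p)\,dx,\qquad 0\le u\le1,$$

which is a Lipschitz loop in $\mathbb R^m$.

**Definition 2** (Tree-like path; Hambly and Lyons, 2010). The path $S$ is *tree-like* if there is a continuous $h:[0,1]\to[0,\infty)$ with $h(0)=h(1)=0$ such that, for all $u<u'$,

$$\|S(u')-S(u)\|\le h(u)+h(u')-2\min_{[u,u']}h.\tag{1}$$

Informally, such a path walks around a tree and retraces each edge.

**Theorem 3** (Forgery on the line). *Let $d=1$. A target is forgeable if and only if its label path is tree-like. When $m=2$, every target is forgeable.*

The sampler in Theorem 3 may depend on $n$, whereas binary search works for all $n$ at once. The next result identifies every pattern that can be sustained in this way. Let $S_n$ be the piecewise linear path with $S_n(r/n)=\frac1n\sum(e_{Y_i}-p)$, where the sum runs over the $r$ leftmost of the first $n$ instances.

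**Definition 4** (Cusps). An interval $(u_0,u_1)$ is a *cusp* of $\eta$ if there are a point $c\in(u_0,u_1)$, a unit vector $v$, and a positive function $\alpha$ such that, almost everywhere,

$$\eta=p+\alpha v\ \text{ on }(u_0,c),\qquad \eta=p-\alpha v\ \text{ on }(c,u_1).$$

Here $\alpha$ must be non-decreasing on the first part, non-increasing on the second, and have the same integral over both. We call $\eta$ *cusped* if $\eta=p$ almost everywhere outside a countable disjoint family of cusps.

**Theorem 5** (Forgery without a horizon). *Let $d=1$. The following are equivalent.*

- *(a) A single sampler has $R_n\sim Q_n$ for every $n$.*
- *(b) For some sampler on noise $p$, $S_n\to S$ uniformly with positive probability.*
- *(c) $\eta$ is cusped.*

Every cusp has a jump at $c$. So a continuous, non-constant binary regression function can be forged at any prescribed time, but never as a limit of one data stream.

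In higher dimensions, we describe forgery through the information that a sampler can hide. A *height* is a function on $[0,1]$ with finitely many affine pieces, all of nonzero slope. Jumps are allowed, and at a breakpoint it takes its larger one-sided limit.

**Definition 6** (Folding). Given heights $h=(h_1,\dots,h_d)$, let $\tau(x)=\max_a h_a(x^a)$. For almost every $x$, a unique axis $a$ attains the maximum. Let $W$ be the connected component of $\{h_a\ge\tau(x)\}$ containing $x^a$. The *folding* of $x$ and the *folded information* of $Q$ are

$$\Phi_h(x)=\big(\tau(x),\,a,\,W,\,(x^b)_{b\ne a}\big),\qquad \mathcal I(Q)=\inf_h I\big(Y;\Phi_h(X)\big),$$

where $I$ is mutual information.

For almost every $x$, the coordinate $x^a$ is an endpoint of $W$. The folding forgets only which endpoint it is.

**Theorem 7** (The price of forgery). *For all $d$ and $m$, there are statistics $T_n=T_n(R_n)$ and constants $c_n=O(\log^{3d+3}n)$ such that the following hold for every target $Q$.*

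- *(a) $D_n(Q)\le n\,\mathcal I(Q)$ for every $n$, and $D_n(Q)/n\to\mathcal I(Q)$.*
- *(b) $\mathbb E\,e^{nT_n}\le e^{c_n}$ under every law in $\mathcal N_n$. Under i.i.d. sampling from $Q$, $\liminf_n T_n\ge\mathcal I(Q)$ almost surely.*
- *(c) $Q$ is forgeable if and only if $\mathcal I(Q)=0$. Moreover, over all rejection regions $A_n$ with $Q_n(A_n)\to1$,*

$$\sup_{(A_n)}\ \liminf_{n\to\infty}\ -\frac1n\log\sup_{P\in\mathcal N_n}P(A_n)=\mathcal I(Q).$$

Thus a pattern can either be forged exactly or be certified with exponentially small risk of a false alarm. Rejecting when $nT_n\ge c_n+\log(1/\delta)$ gives one test that has level $\delta$ under every sampler and detects every unforgeable target. We make no claim that it can be computed efficiently.

**Corollary 8** (Limits of forgery).

- *(a) In every dimension, $I(X;Y)-\log2\le\mathcal I(Q)\le I(X;Y)$. The lower bound is attained by $m$ equally likely classes occupying consecutive intervals of the line.*
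- *(b) Unless $(d,m)=(1,2)$, the forgeable targets are nowhere dense in total variation.*

### 1.3 Related work

The closest work is Bhattacharjee, Dasgupta and So (2025). We take from it the sampling model, the threshold example, and the notion of a *label-oblivious query*, in which a point's membership is decided before its label is drawn. Binary search also underlies the lower bound for thresholds of Littlestone (1988) and the attack on random sampling of Ben-Eliezer and Yogev (2020). Rakhlin, Sridharan and Tewari (2015) and Alon et al. (2021) determine how large an adaptive adversary can make the worst deviation over a class of sets. For intervals or boxes, that deviation is of constant order. Our results describe which combinations of deviations can occur together.

Brandão et al. (2020) find testing exponents against an adversary that adaptively chooses the law of each observation, with the tester seeing the ordered sequence. Nair and Janson (2023) give valid tests when the order of collection and the sampling rule are known. Here neither is known.

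Tree-like paths are due to Hambly and Lyons (2010), whose uniqueness theorem supplies one step of Theorem 3. Even-Zohar, Lakrec and Tessler (2020) study centered subword counts of i.i.d. words and relate them to path signatures. On the line, these counts are the statistics in Lemma 10 below. We know of no earlier characterization of the patterns attainable by adaptive sampling.

## 2 Making patterns out of noise

**Example 9** (Binary search). *Let $d=1$ and $m=2$. Always sample to the right of all points labeled 1 and to the left of all points labeled 2. The rank plot is a sorted word with a binomial number of 1s. This is exactly $Q_n$ for a noiseless threshold at $p_1$.*

Three classes cannot be sorted in this way, because no gap touches all three blocks. The following conservation law rules out every other strategy too.

**Lemma 10** (Conservation law). *Suppose that $Q_r\in\mathcal N_r$. Let $f_1,\dots,f_r:[m]\to\mathbb R$ have mean zero under $p$, and let $g$ depend only on the coordinatewise order of its $r$ arguments. Then, for independent draws from $Q$,*

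$$\mathbb E\Big[g(X_1,\dots,X_r)\prod_{k=1}^r f_k(Y_k)\Big]=0.\tag{2}$$

*Proof.* The noise distribution must be $p$, since the rank plot reveals the label counts. Sum the expression in brackets over all $r!$ orderings of the points. The sum is a function of $R_r$, so we may compute its mean under the sampler. Each term contains exactly one factor $f_k(Y_r)$, where $Y_r$ is the last label drawn. That factor has mean zero and is independent of the others. ∎

**Example 11** (Two patterns that cannot be forged).

*(i) Let $Y=\lceil3X\rceil$ on the line. For an independent copy $(X',Y')$,*

$$\mathbb E\Big[\mathbb 1\{X<X'\}\big(\mathbb 1\{Y=1\}-\tfrac13\big)\big(\mathbb 1\{Y'=2\}-\tfrac13\big)\Big]=\tfrac19-\tfrac5{54}-\tfrac1{18}+\tfrac1{18}=\tfrac1{54}.$$

*(ii) Let $X=(U,V)$ be uniform on the square, with label $\operatorname{sgn}(V-U)$. Multiply the labels of two copies by $g=\operatorname{sgn}(U-U')\operatorname{sgn}(V-V')$. The product is $(-1)^N$, where $N$ counts the descents around the cycle $U,V,V',U'$. Since $N=1,2,3$ with probabilities $\frac16,\frac46,\frac16$, the mean is $\frac13$.*

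So a diagonal decision boundary cannot be forged. The $2\times2$ checkerboard can, by Theorem 7: the heights $h_1(u)=h_2(u)=\min(u,1-u)$ fold each point onto a point with the opposite label.

Forgery requires exponential precision. Suppose that the sampler has conditional densities at most $L$ on the cube, with $\log L=o(n)$. Then Lemma 14 of Bhattacharjee, Dasgupta and So (2025) restores uniform convergence over boxes. Conversely, every law in $\mathcal N_n$ can be realized with $L=3^{dn}$, by drawing each coordinate uniformly from the middle third of the required gap.

## 3 Forging by rescheduling

To forge a target, we arrange a genuine sample in an order that makes each label look like fresh noise.

The *move* $G_i\in[i]^d$ lists the ranks of the coordinates of $X_i$ among $X_1,\dots,X_i$. Every move is always available, and the moves and labels determine the rank plot. There are finitely many deterministic strategies for the first $n$ moves, and every sampler is a mixture of them. In particular, $\mathcal N_n$ is compact.

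---

**Algorithm 1** The forger

**Input:** the law of a finite or infinite *model sequence* of moves and labels.

1. **for** $i=1,2,\dots$ **do**
2. &emsp;Draw $G_i$ from its conditional law in the model, given the moves and labels so far. If that history has probability zero, choose any move.
3. &emsp;Sample any instance that realizes $G_i$, and observe $Y_i\sim p$.
4. **end for**

---

**Lemma 12** (Rescheduling). *In the model, let $\mathcal F_i$ be any $\sigma$-algebra that determines $(G_1,Y_1,\dots,Y_{i-1},G_i)$. Let $P_n^{\mathrm{model}}$ and $P_n$ be the laws of $R_n$ under the model and the forger. Then*

$$\mathrm{KL}(P_n^{\mathrm{model}}\,\|\,P_n)\le\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_i\mid\mathcal F_i)\,\|\,p\big).$$

*Proof.* By data processing, it suffices to bound the divergence between the full transcripts. In the chain rule for this divergence, the moves contribute zero. The $i$th label contributes the expected divergence from $p$ of its conditional law given $(G_1,Y_1,\dots,G_i)$. By convexity, conditioning on $\mathcal F_i$ can only increase this term. ∎

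**Definition 13** (Schedule). A *schedule* is a measurable map $\Phi$ on instances, together with a real time $\tau$ that is a function of $\Phi$, with the following property. For independent copies $X,X'$, almost surely on $\{\tau(X')\le\tau(X)\}$, the coordinatewise order of $X$ and $X'$ is a function of $(\Phi(X),X')$.

**Lemma 14** (Cost of a schedule). *For every schedule and every $n$, some $P\in\mathcal N_n$ satisfies $\mathrm{KL}(Q_n\|P)\le n\,I(Y;\Phi(X))$.*

*Proof.* Take as the model $n$ independent draws from $Q$, sorted by $\tau$ with ties broken by their original indices. Its rank plot has law $Q_n$. Let $\mathcal F_i$ be generated by all $n$ values of $\Phi$ and the first $i-1$ labeled points. By Definition 13, it determines $G_i$.

The sorting depends only on the values of $\Phi$, and given these values the points are independent. So $Y_i$ has conditional law $Q(\,\cdot\mid\Phi(X_i))$ given $\mathcal F_i$. The sum in Lemma 12 is therefore unaffected by the sorting, and it equals $nI(Y;\Phi(X))$. ∎

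Every folding is a schedule. Indeed, $\tau(X)$ has no atoms, and $\tau(X')<\tau(X)$ forces the $a$th coordinate of $X'$ outside the interval $W$. It then compares in the same way with every point of $W$. Hence

$$D_n(Q)\le n\,\mathcal I(Q).\tag{3}$$

## 4 Forgery on the line

### 4.1 Forgery with a known horizon

We use the following theorem of Hambly and Lyons (2010; Theorem 1 of the arXiv version). A continuous path $S$ of bounded variation in $\mathbb R^m$ is tree-like if and only if

$$\int_{u_1<\dots<u_r}dS(u_1)\otimes\dots\otimes dS(u_r)=0\qquad\text{for all }r\ge1.\tag{4}$$

*Proof of Theorem 3.* Suppose that $Q$ is forgeable. In Lemma 10, take $g=\mathbb 1\{x_1<\dots<x_r\}$ and $f_k(y)=\mathbb 1\{y=y_k\}-p_{y_k}$. Then (2) is the $(y_1,\dots,y_r)$ coordinate of (4). So $S$ is tree-like.

Conversely, let $h$ satisfy (1). Call a set *balanced* if $\eta-p$ integrates to zero over it. By (1), an interval is balanced whenever $h$ attains its minimum over that interval at both endpoints. In particular, every component of $\{h>y\}$ is balanced, for $y\ge0$.

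Let $\mathcal E$ be the countable family of these components with $y$ rational. Any two are nested or disjoint, and $[0,1]$ is balanced. By the $\pi$-$\lambda$ theorem, every set in $\sigma(\mathcal E)$ is balanced. Note that $h$ is $\sigma(\mathcal E)$-measurable.

Let $F\in\sigma(\mathcal E)$ be the union of the countably many level sets of $h$ with positive measure. We claim that $\eta=p$ almost everywhere on $F$. Almost every $u\in F$ is a Lebesgue point of $\eta$ and a two-sided limit point of its own level set. It suffices to place such a $u$ in arbitrarily short balanced intervals. There are two cases.

- If $h\ge h(u)$ on a one-sided neighborhood of $u$, use the intervals joining $u$ to nearby points of its level set on that side.
- Otherwise, $h$ drops below $h(u)$ arbitrarily close to $u$ on both sides. Then the component of $\{h>y\}$ containing $u$ shrinks to $u$ as $y\uparrow h(u)$.

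This proves the claim.

Now let $\Phi(x)=x$ on $F$. Off $F$, let $\Phi(x)$ list the members of $\mathcal E$ that contain $x$. Put $\tau=h$. To see that this is a schedule, suppose that $X\notin F$ and $h(X')\le h(X)$. The inequality is almost surely strict, so some member of $\mathcal E$ contains $X$ but not $X'$. That interval determines their order.

Every set in $\sigma(\Phi)$ is the union of a subset of $F$ and a set $A\setminus F$ with $A\in\sigma(\mathcal E)$. It is therefore balanced. Hence $Y$ is independent of $\Phi(X)$, and Lemma 14 gives $Q_n\in\mathcal N_n$.

Finally, when $m=2$, the loop $S$ stays in a line through the origin. Take $h=\|S\|$. If $S$ vanishes somewhere in $[u,u']$, then (1) is the triangle inequality. Otherwise its left side equals $|h(u')-h(u)|$, and it holds again. ∎

### 4.2 Forgery without a horizon

*Proof sketch of Theorem 5.* Once $\lambda n$ points have been placed, later labels are nearly balanced to the left of each of them. So a limiting path $S$ must contain a copy of $\lambda S$ for every $\lambda<1$. This excludes branching away from the origin, forces each branch to be straight, and makes $\|S\|$ convex on each side of its peaks. These are the cusps.

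For the converse, we run a noisy binary search at the tip of each cusp and dilute the older points with fresh noise. A Poisson construction makes the resulting law exact. The full proof is in Appendix A.

## 5 The price of forgery in every dimension

If the arrival order were known, the analyst could draw a grid through early points and test the later labels in its cells. Our statistic does this for the order that is least favorable to the analyst.

For $n\ge3$, set

$$K=\lceil\log n\rceil,\qquad J=K^2,\qquad M=6dK^3.$$

Given a numbering $1,\dots,n$ of the points, put point $i$ in *slot* $\lceil Ji/n\rceil$. A *scheme* specifies, for each slot $j$, a set $C_j$ of at most $M$ indices from earlier slots. For a point $i$ in slot $j$, define

$$Z_i=\Big(j,\ \big(\#\{k\in C_j:X_k^a<X_i^a\}\big)_{a\le d}\Big).$$

Write $\hat I(Y;Z)$ for the mutual information of the empirical law of the pairs $(Y_i,Z_i)$. The statistic

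$$T_n=\min_{\text{numberings}}\ \max_{\text{schemes}}\ \hat I(Y;Z)$$

depends only on the rank plot. Set $c_n=J\big(M+m(M+1)^d\big)\log(n+1)$. For $n\le2$, set $T_n=c_n=0$.

**Proposition 15** (Validity). *Under every sampler and every noise distribution, $\mathbb E\,e^{nT_n}\le e^{c_n}$.*

*Proof.* We use the method of types (Csiszár, 1998). Number the points in their true order and fix a scheme. Each cell is a label-oblivious query, since $Z_i$ is determined before $Y_i$ is drawn. So for any fixed conditional law $q(y\mid z)$,

$$\mathbb E\prod_{i=1}^n\frac{q(Y_i\mid Z_i)}{p(Y_i)}\le1.$$

When $q$ is the empirical conditional law, the product is $\exp\big(n\hat I(Y;Z)+n\,\mathrm{KL}(\hat p\|p)\big)$, where $\hat p$ is the empirical label law. There are at most $(n+1)^{mJ(M+1)^d}$ tables of counts and at most $(n+1)^{JM}$ schemes. Summing over both proves the bound. ∎

**Proposition 16** (Power). *Under i.i.d. sampling from $Q$, $\liminf_n T_n\ge\mathcal I(Q)$ almost surely.*

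*Proof sketch.* For any numbering, follow the gaps on each axis that straddle one of $K-1$ fixed quantiles. In most slots, each such gap loses only a little from its two ends. Pairing these ends defines a folding. Because $X$ has a density, few points fall in such gaps on two axes at once. So a suitable scheme locates almost every point up to this folding and a small error. The full proof is in Appendix B.

*Proof of Theorem 7.* Part (b) consists of Propositions 15 and 16. For $P\in\mathcal N_n$, the Donsker–Varadhan inequality gives

$$\mathrm{KL}(Q_n\|P)\ge n\,\mathbb E_{Q_n}T_n-\log\mathbb E_Pe^{nT_n}\ge n\,\mathbb E_{Q_n}T_n-c_n.$$

Fatou's lemma and (3) now give (a).

If $Q$ is forgeable, then $D_n(Q)=0$ for all $n$, so $\mathcal I(Q)=0$. If $\mathcal I(Q)=0$, then $D_n(Q)=0$ by (3). Pinsker's inequality and the compactness of $\mathcal N_n$ then give $Q_n\in\mathcal N_n$.

For $s<\mathcal I(Q)$, the region $\{T_n\ge s\}$ has $Q_n$-probability tending to one. Its probability under any $P\in\mathcal N_n$ is at most $e^{c_n-ns}$. Conversely, data processing gives

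$$Q_n(A_n)\log\frac1{P(A_n)}\le\mathrm{KL}(Q_n\|P)+\log2.$$

Taking the infimum over $P$ and using (3) shows that no exponent above $\mathcal I(Q)$ is possible. ∎

*Proof of Corollary 8.* (a) The instance is determined by its folding and one further bit, which gives both inequalities. For $Y=\lceil mX\rceil$, let $h$ rise from 0 to 1 on $[0,\frac1{2m}]$ and fall from 1 to 0 on $[1-\frac1{2m},1]$. In between, use symmetric tents between heights 1 and 2, with peaks at the $m-1$ class boundaries. Given $\Phi_h(X)$, the label is uniform on two values. Thus $\mathcal I(Q)=\log m-\log2$.

(b) One of the targets in Example 11 is available, after adding independent uniform coordinates or unused labels. Call it $Q^*$. Let $\Psi(Q)$ be the corresponding moment (2), with the label functions centered under $Q$. This functional is continuous in total variation and vanishes on forgeable targets. Along the segment from any $Q$ to $Q^*$, it is a polynomial that is nonzero at $Q^*$. So its zero set is closed and has empty interior. ∎

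## A Proofs for Section 4

*Proof of Theorem 5.*

**(a) implies (b).** The noise must have law $p$. Under $Q_n$, the Vapnik–Chervonenkis inequality makes $\Pr(\|S_n-S\|_\infty>\varepsilon)$ exponentially small for each $\varepsilon>0$. Apply the Borel–Cantelli lemma.

**(b) implies (c).** Fix a rational $\lambda\in(0,1)$ and let $k=\lfloor\lambda n\rfloor$. Let $X_{(r)}$ be the $r$th smallest of the first $k$ instances. Let $\psi_n(r)$ be its rank among the first $n$, with $\psi_n(0)=0$. For $1\le r\le k$,

$$nS_n\big(\psi_n(r)/n\big)-kS_k(r/k)=\sum_{k<i\le n}(e_{Y_i}-p)\,\mathbb 1\{X_i<X_{(r)}\}.$$

The right side is a sum of bounded martingale differences. By Azuma's inequality and Borel–Cantelli, it is almost surely $o(n)$, uniformly in $r$.

Choose an outcome on which this holds for all rational $\lambda$ and on which $S_n\to S$. The monotone maps $u\mapsto\psi_n(\lfloor ku\rfloor)/n$ have a pointwise subsequential limit $\varphi_\lambda:[0,1]\to[0,1]$, by Helly's theorem. Since $\psi_n(r')-\psi_n(r)\ge r'-r$ for $r<r'$,

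$$S(\varphi_\lambda(u))=\lambda S(u),\qquad \varphi_\lambda(u')-\varphi_\lambda(u)\ge\lambda(u'-u)\quad\text{for }u<u'.\tag{5}$$

Comparing with the endpoints 0 and 1 also gives $|\varphi_\lambda(u)-u|\le1-\lambda$.

Let $f=\|S\|$, and let $(u_0,u_1)$ be a component of $\{f>0\}$. Letting $\lambda\uparrow1$ in (5) shows that every point of this component has points of smaller $f$ arbitrarily nearby. So on any compact subinterval, $f$ attains its minimum only at endpoints. It follows that $f$ strictly increases to a maximum $H=f(c)$ and then strictly decreases.

For $0<y<H$, let $u(y)\in(u_0,c)$ be the point where $f=y$. For $y$ in a compact subinterval of $(0,H)$ and $\lambda$ close to 1, the point $\varphi_\lambda(u(y))$ remains in $(u_0,c)$. It must then equal $u(\lambda y)$. Thus (5) gives

$$u(\lambda y)-u(\lambda^2y)\ge\lambda\big(u(y)-u(\lambda y)\big),\qquad \frac{S(u(\lambda y))}{\lambda y}=\frac{S(u(y))}{y}.$$

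The first relation says that the linear interpolation of $u$ along a geometric progression of ratio $\lambda$ is concave. Letting $\lambda\uparrow1$ shows that $u$ is concave, so $f$ is convex on $(u_0,c)$. The second relation and continuity show that $S(u(y))/y$ is constant. Its value is $v=S(c)/H$.

The same argument applies to $(c,u_1)$, with the same $v$. Hence $(u_0,u_1)$ is a cusp with $\alpha=|f'|$. On the set $\{S=0\}$, we have $\eta-p=S'=0$ almost everywhere.

**(c) implies (a).** Parametrize each side of a cusp by the height $y=\|S\|\in(0,H)$, where $H=\int_{u_0}^c\alpha$. Write $+$ for the left side and $-$ for the right. Let $w_\pm(y)$ be the value of $1/\alpha$ at height $y$ on that side. These functions are non-increasing, and we write $w_\pm(H)$ for their limits at $H$. Under $Q$, the joint density of height and label on a side is the nonnegative vector

$$w_\pm(y)\,p\pm v.$$

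Form an ordered set from $[0,1]$ by replacing each cusp with two copies of $(0,\infty)$. The left copy comes first, in increasing order. The right copy follows, in decreasing order. On this set, run a Poisson process of labeled points in time $t>0$, with three kinds of arrivals.

- *Background.* Outside the cusps, points arrive with intensity $dt\,dx$ and have labels drawn from $p$.
- *Tip.* On each side of each cusp, points arrive at the moving position $z=tH$. The vector of arrival rates for the labels is $H(w_\pm(H)p\pm v)$.
- *Dilution.* On each side, points arrive with intensity $dz$ times the Stieltjes measure of the non-decreasing function $t\mapsto w_\pm(z/t)$ on $t>z/H$. Their labels are drawn from $p$.

By time $t$, the mean density at almost every $z<tH$ is

$$\big(w_\pm(H)p\pm v\big)+\big(w_\pm(z/t)-w_\pm(H)\big)p=w_\pm(z/t)\,p\pm v.$$

Map position $z$ to the point of height $z/t$ on the same side of the original cusp. This preserves order and turns the configuration at time $t$ into a Poisson sample with mean measure $tQ$. In particular, positions are almost surely distinct, and the arrival times $t_1<t_2<\cdots$ form a Poisson process of rate one.

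For any set $A$ of rank plots, it follows that

$$\Pr(R_n\in A,\ t_n\le t<t_{n+1})=Q_n(A)\,e^{-t}t^n/n!.$$

Integrate over $t$. The waiting time $t_{n+1}-t_n$ has mean one and is independent of the first $n$ arrivals. Therefore $R_n\sim Q_n$ for every $n$.

Use this arrival sequence as the model in Lemma 12. Let $\mathcal G$ record the time, kind and position of every arrival, except that it hides the side of each tip arrival. Given $\mathcal G$, the hidden sides and labels are independent across arrivals. Each label has conditional law $p$, because the two tip rates add up to $H(w_+(H)+w_-(H))p$.

A tip arrival has larger $z$ than every earlier point in its cusp, so its move does not depend on its side. We may therefore take $\mathcal F_i$ to be generated by $\mathcal G$ and the first $i-1$ labeled points. Every term in Lemma 12 vanishes. So one forger has $R_n\sim Q_n$ for all $n$. ∎

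## B Proofs for Section 5

We need a standard continuity bound that does not depend on the range of $Z$. It is a classical version of the inequality of Alicki and Fannes (2004). Write $\mathrm{Ent}$ for entropy and $\mathrm{Ent}_2$ for the binary entropy function.

**Lemma B.1.** *Let $Y,Y'\in[m]$ and $\delta=\Pr\big((Y,Z)\ne(Y',Z')\big)$. Then*

$$|I(Y;Z)-I(Y';Z')|\le2\big(\delta\log m+\mathrm{Ent}_2(\delta)\big).$$

*Proof.* Let $B$ indicate disagreement, and let $b=(1-\delta)\,\mathrm{Ent}(Y\mid Z,B=0)$. Conditioning on $B$ lowers entropy by at most $\mathrm{Ent}_2(\delta)$. So both $\mathrm{Ent}(Y\mid Z)$ and $\mathrm{Ent}(Y'\mid Z')$ lie in $[b,\ b+\delta\log m+\mathrm{Ent}_2(\delta)]$. The same argument applies to $\mathrm{Ent}(Y)$ and $\mathrm{Ent}(Y')$. ∎

*Proof of Proposition 16.* On each axis, let rank $r$ occupy the interval $[(r-1)/n,r/n]$, and move its point to the midpoint. Let $\hat Q$ be the resulting empirical law. Almost surely,

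$$\sup_{\text{boxes }B}\ \max_y\ \big|\hat Q(B\times\{y\})-Q(B\times\{y\})\big|=O\big(\sqrt{\log n/n}\big).\tag{6}$$

Indeed, the Vapnik–Chervonenkis inequality gives this bound for the original points. Since the marginals are uniform, it also shows that each coordinate moves by $O(\sqrt{\log n/n})$. Enlarging or shrinking a box by that amount changes its $Q$-mass by the same order.

Fix any numbering. We construct a scheme with $\hat I(Y;Z)\ge\mathcal I(Q)-o(1)$. Every $o(1)$ below is uniform over numberings.

**Runs and pieces.** Work on one axis. Place *marks* at $\lfloor nk/K\rfloor/n$ for $0<k<K$. A *$j$-run* is a maximal interval made up of ranks whose points have slot at least $j$. It is *wide* if it has a mark in its interior. Let $U_j$ be the union of the wide $j$-runs, so that

$$[0,1]=U_1\supseteq U_2\supseteq\dots\supseteq U_{J+1}=\varnothing.$$

Cut the axis at the marks and at the endpoints of all wide runs. There are at most $K(1+2J)\le3K^3$ cuts. They divide the axis into *pieces* of length at most $2/K$. The *level* of a piece is the last $j$ for which it lies in $U_j$. We use two facts.

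- (i) A coordinate of a point in slot $j$ has level at most $j$, with equality exactly when its $j$-run is wide.
- (ii) A $j$-run with a cut in its interior is wide.

Fact (i) follows from the definitions. For (ii), an endpoint of a $j'$-run with $j'\le j$ cannot be interior to a $j$-run. So the cut is either a mark or an endpoint of a later wide run contained in this one.

**Regular slots.** Call slot $j$ *regular* if both of the following hold on every axis:

- $U_j\setminus U_{j+1}$ has length at most $1/K$;
- each wide $j$-run contains a $(j+1)$-run with the same interior marks.

On a given axis, the first condition fails for at most $K$ slots. The sets of interior marks of wide runs are pairwise nested or disjoint, so there are at most $2K$ distinct such sets. Each failure of the second condition removes one of them permanently. Hence at most $3dK$ slots are irregular. They contain at most $3dK(n/J+1)=o(n)$ points.

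In a regular slot $j$, remove from a wide $j$-run its unique wide $(j+1)$-run. What remains is at most one piece on each side, of level $j$. If both pieces are present, call them *twins*.

**The folding.** On a right twin of level $j$, let $h_a$ fall linearly from $j$ to $j-1$. On every other piece of level $j$, let it rise linearly from $j-1$ to $j$. Between two twins of level $j$, we have $h_a\ge j$. So for $j-1<t<j$, their two points of height $t$ are the endpoints of one component of $\{h_a\ge t\}$.

A *block* is a product of pieces, one from each axis. Two blocks are *twins* if they have twin pieces of some level $j$ on one axis, and identical pieces of levels below $j$ on all other axes. A block has at most one twin. The uniform distributions on twin blocks have the same image under $\Phi_h$. Let $V(x)$ be the block containing $x$, with twins identified.

**Step 1: from the folding to blocks.** Let $\tilde Q$ be obtained from $Q$ by averaging each label's density over each block. Then $\|Q-\tilde Q\|_{\mathrm{TV}}=o(1)$. To see this, approximate the densities in $L^1$ by continuous functions, and use that averaging is an $L^1$ contraction and that the mesh tends to zero.

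Under $\tilde Q$, the instance is uniform given its block and label. So $Y$ and $\Phi_h(X)$ are conditionally independent given $V$. Also, $(Y,V)$ has the same law under $Q$ and $\tilde Q$. Lemma B.1 and data processing give

$$\mathcal I(Q)\le I_Q(Y;\Phi_h)\le I_{\tilde Q}(Y;\Phi_h)+o(1)\le I_Q(Y;V)+o(1).\tag{7}$$

The number of blocks is polylogarithmic in $n$. So (6) and Lemma B.1 give

$$I_Q(Y;V)=\hat I(Y;V)+o(1).\tag{8}$$

**Step 2: few points are hidden on two axes.** Call a point of slot $j$ *good* if $j$ is regular and at most one of its coordinates has level $j$.

Consider the union of the blocks in which two pieces share a regular level. Its volume is at most

$$\sum_{a\ne b}\ \sum_{j\text{ regular}}\big|U_j^a\setminus U_{j+1}^a\big|\,\big|U_j^b\setminus U_{j+1}^b\big|\le\frac{d^2}K,$$

where superscripts indicate the axis. Since $X$ has a density, this union has $Q$-mass $o(1)$. By (6), it also has $\hat Q$-mass $o(1)$. Together with the bound on irregular slots, this shows that all but $o(n)$ points are good.

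**Step 3: the scheme.** For each axis and each cut, put into $C_j$ the nearest point from a slot before $j$ on each side of the cut, whenever one exists. Then $|C_j|\le6dK^3=M$.

Take two good points with the same value of $Z$, and let $j$ be their common slot. Suppose that they lie in different pieces on some axis, so that a cut separates them. If a point from an earlier slot lay between them, then so would a member of $C_j$, and their values of $Z$ would differ. They therefore lie in the same $j$-run.

By (ii), this run is wide. By (i), both coordinates have level $j$, and by regularity their pieces are twins. Since the points are good, all their other coordinates have levels below $j$. The same argument then shows that they lie in identical pieces on every other axis. So the two points have the same value of $V$.

Thus $V$ agrees with a function of $Z$ on all but $o(n)$ points. By Lemma B.1 and data processing,

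$$\hat I(Y;V)\le\hat I(Y;Z)+o(1).$$

Combining this with (7) and (8), and minimizing over numberings, gives $T_n\ge\mathcal I(Q)-o(1)$ almost surely. ∎
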